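\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A lossless exchange theorem for\\ spatial maximum-entropy remote sampling}
\author{Claude}
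\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the maximum-entropy remote sampling problem (MERSP), one picks $s$ of $n$ observable Gaussian variables so that they say as much as possible about a set of unobservable targets. The objective is a difference of two log-determinants, and it is not submodular.

We show that spatial instances of MERSP are convex up to a vanishing fraction of the budget. Let the variables be point measurements of a Mat\'ern field in fixed dimension. The candidate sites may be arbitrary if the signal-to-noise ratio is bounded. On a grid, the mesh, the range and the noise level (possibly zero) are unrestricted. For any two networks that differ in $m$ stations, we construct a third that has at least their average information and exceeds their average size by only $O(m^{1-\gamma})$, for a constant $\gamma>0$. The same holds, in the Loewner order, for the information matrix of any linear model with such errors. It follows that a network of $s$ stations that cannot be improved by interchanging $\mathrm{poly}(1/\epsilon)$ stations is at least as informative as \emph{every} network of $(1-\epsilon)s$ stations, whatever the number and position of the targets. We obtain polynomial-time approximation schemes, with matching upper bounds, for MERSP, for the reduction of total kriging variance, and for all nonnegative concave monotone design criteria with a fixed number of parameters. Unless $\mathrm{P}=\mathrm{NP}$, the scheme for MERSP cannot be made fully polynomial.
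\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Gaussian vector $Y$ with covariance matrix $C\succ0$, indexed by two disjoint sets $N:=\{1,\dots,n\}$ and $T$, where $|T|=t$. We call the elements of $N$ \emph{stations}, the subsets of $N$ \emph{networks}, and the elements of $T$ \emph{targets}. For $U\subseteq N\cup T$, let $C_U$ be the covariance matrix of $Y$ given $Y_U$, and put $B:=C[N,N]$ and $B_T:=C_T[N,N]$. Twice the mutual information between a network $S$ and the targets is
\[
F(S):=\ldet B[S,S]-\ldet B_T[S,S],
\]
and the \emph{maximum-entropy remote sampling problem} is
\begin{equation}\tag{MERSP}\label{MERSP}
\max\{F(S)\,:\,S\subseteq N,\ |S|=s\}.
\end{equation}
The problem comes from the design of environmental monitoring networks. \citet{PFL} bound its value from above by a convex relaxation and from below by local search. The distance between the two bounds is what limits branch-and-bound: one of their instances, with $n=40$ and $t=10$, is unsolved after two hours. This raises a basic question. For spatial covariance matrices, can upper and lower bounds that nearly meet be computed in polynomial time?

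We show that they can, for the standard covariance model of geostatistics, under a regularity condition on the stations (\S\ref{sec:model}). The reason is a convexity property of the discrete problem itself. For any networks $A$ and $O$ with $|A\sd O|=m$, there is a network $S$, about halfway between them, with
\begin{equation}\label{eq:intro}
F(S)\ \ge\ \tfrac12\big(F(A)+F(O)\big),\qquad |S|\ \le\ \tfrac12\big(|A|+|O|\big)+O(m^{1-\gamma}).
\end{equation}
The first inequality has no error term. This is essential for remote sampling. With few or distant targets, the optimal value can be far smaller than $s$, so an additive error of $\epsilon s$ would say nothing.

\medskip
\noindent{\bf Literature.}
\ref{MERSP} goes back to \citet{Bueso} and \citet{AFLW}. The latter proved it NP-hard and gave the spectral and complementary NLP bounds, and \citet{PFL} strengthened the second of these to the hyper-scaled NLP (hNLP) bound. See \citet{FL} for the wider subject. If the stations are independent given the targets, then $F$ is submodular and the greedy algorithm has ratio $1-1/e$ \citep{NWF}; see \citet{KSG} for submodular methods in spatial design. For one target, \citet{DK11} show that the greedy algorithm explains a fraction $1-e^{-\lambda}$ of the best explainable variance, where $\lambda$ is a least (sparse) eigenvalue of the correlation matrix. On a noise-free grid, $\lambda$ tends to zero with the mesh. Exact algorithms or approximation schemes for variance criteria are known for banded covariance matrices, for exponential covariances on a line \citep{DK08}, and for Markov fields of bounded treewidth \citep{MS}. In the plane, \citet{ST} and \citet{Dutta} give constant-factor algorithms for keeping the kriging variance below a threshold. We know of no published approximation scheme for spatial instances of \ref{MERSP} in dimension two or more, even for $t=1$.

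For independent errors, optimal design rests on the convexity of the set of information matrices, which makes local optima global \citep{KW}. For correlated errors, information is not additive. The available substitutes are asymptotic, mainly in one dimension \citep{SY}, or are relaxations \citep{Liu,PHM}.

Several of our tools have precedents. Separators were used to analyze local search for geometric covering and packing by \citet{MR}, \citet{CH} and \citet{Chaplick}. Our way of choosing a separating sphere is taken from \citet{HP}. The screening effect in kriging is studied by \citet{Stein11} and \citet{SSO}. Our decay estimate adapts the classical hole-filling argument, as used by \citet{MP}, to a nonlocal operator. It also uses a sampling inequality of the type in \citet{NWW}.

\medskip
\noindent{\bf Our approach.}
The complementary hNLP bound owes its convexity to a diagonal matrix that lies below $B_T$ in the Loewner order. For strongly correlated stations, every such matrix is far from the diagonal of $B_T$. We show that after conditioning on a few stations, the covariance matrix dominates $1-\delta$ times its own \emph{block}-diagonal part, with small blocks. The same blocks work with and without conditioning on the targets. They therefore work along the segment joining the two conditional covariance matrices, and $F$ is an integral of quadratic criteria along that segment. We then let each block follow $A$ or $O$ at random, and let a few blocks keep both. This gives \eqref{eq:intro}. Applying \eqref{eq:intro} repeatedly shrinks any improvement that saves $\epsilon s$ stations to an improvement of bounded size.

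\medskip
\noindent{\bf Organization and Contributions.}
In \S\ref{sec:model}, we define the instances and criteria. In \S\ref{sec:screen}, we prove screening estimates that are uniform over all further conditioning. In \S\ref{sec:sep}, we deduce a separator theorem in the Loewner order. In \S\ref{sec:exchange}, we prove our main result, the exchange theorem (Theorem~\ref{thm:exchange}), for $F$ and for information matrices. In \S\ref{sec:local}, we derive an upper bound from local search (Theorem~\ref{thm:bound}) and the approximation schemes (Corollary~\ref{cor:ptas}), and we exclude a fully polynomial scheme. In \S\ref{sec:out}, we state what remains open. Three Sobolev estimates are proved in the Appendix.

\medskip
\noindent{\bf Further Notation.}
The submatrix of $X$ with rows $P$ and columns $Q$ is $X[P,Q]$, and $X[P,\cdot\,]$ keeps all columns. We write $\ldet$ for the log-determinant, $\mathbb{S}^q_+$ for the positive-semidefinite matrices of order $q$, and $\sd$ for symmetric difference. The closed Euclidean ball with center $x$ and radius $r$ is $\cB(x,r)$. A \emph{constant} is a positive number that depends only on the parameters $d,\nu,\Lambda$ of \S\ref{sec:model}. We write $a\lesssim b$ if $a\le cb$ for a constant $c$.

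\section{Spatial instances and design criteria}\label{sec:model}

Fix a dimension $d\ge1$ and a smoothness $\nu>0$, and let $\alpha:=\nu+d/2$. The \emph{Mat\'ern field} with range $1/\kappa>0$ is the centered Gaussian field $Z$ on $\R^d$ with
\[
\Cov(Z(x),Z(y))=(2\pi)^{-d}\int e^{\mathrm{i}\xi\cdot(x-y)}(\kappa^2+|\xi|^2)^{-\alpha}\,d\xi;
\]
see \citet{Stein99}. Its variance is a constant times $\kappa^{-2\nu}$. This normalization loses nothing, because $F$ is unchanged when $C$ is multiplied by a scalar. In a \emph{spatial instance},
\[
Y_i=Z(p_i)+\tau_i\varepsilon_i\qquad(i\in N\cup T),
\]
with sites $p_i\in\R^d$, noise levels $\tau_i\ge0$, and standard normal $\varepsilon_i$ that are independent of each other and of $Z$. We have $C\succ0$ unless two noise-free variables share a site, which we exclude. We say that a station lies in a set if its site does.

For $\Lambda\ge1$, a spatial instance is \emph{$\Lambda$-regular} if there is a length $h>0$ such that the following hold.
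\begin{itemize}
\item[(R1)] Every ball of radius $h$ contains at most $\Lambda$ stations with $\tau_i<h^\nu/\Lambda$.
\item[(R2)] Either (a) $h\ge1/\kappa$, or (b) the stations lie in a bounded set $\Omega$ with two properties. Every point of $\Omega$ is within distance $h$ of a station with $\tau_i\le h^\nu$. For every $x\in\Omega$, there is a unit vector $\zeta$ satisfying the cone condition
\begin{equation}\label{eq:cone}
\cB(x+\lambda\zeta,\lambda/\Lambda)\subseteq\Omega\qquad\text{for }0<\lambda\le\diam(\Omega)/\Lambda.
\end{equation}
\end{itemize}
There is no condition on the targets. \emph{Except in Example~\ref{ex:rankone}, all instances below are $\Lambda$-regular.}

\begin{example}
Two classes of instances are of particular interest.
\begin{itemize}
\item \emph{Arbitrary sites with bounded signal-to-noise ratio.} If $\Var Z(p_i)\le R\tau_i^2$ for all $i\in N$, take $h:=1/\kappa$. Then $\Lambda$ depends only on $d,\nu,R$. The sites may cluster or coincide, and the region may have any size.
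\item \emph{Grids with any noise level.} Let the stations form a grid of mesh $h_0$ filling a cube $\Omega$, with a common noise level $\tau\ge0$. Take $h:=\max\{\sqrt d\,h_0,\tau^{1/\nu}\}$. Then $\Lambda$ depends only on $d$, and not on $h_0$, $\tau$ or $\kappa$. For quasi-uniform sites in a bounded Lipschitz domain, $\Lambda$ depends also on the mesh ratio and the shape of the domain.
\end{itemize}
In neither class is the condition number of $B$ bounded.\hfill$\clubsuit$
\end{example}

Let $G$ be any real matrix with $n$ rows, and put
\[
M(S):=G[S,\cdot\,]^\top B[S,S]^{-1}G[S,\cdot\,].
\]
This is the information matrix of the linear model with regressors $G$ and error covariance $B$. We let $\Psi:2^N\to\mathbb{S}^q_+$ be any one of the following functions, with $\Psi(\emptyset)=0$:
\begin{itemize}
\item[(C1)] $\Psi(S):=F(S)$, with $q:=1$;
\item[(C2)] $\Psi(S):=\Tr M(S)$, with $q:=1$;
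\item[(C3)] $\Psi(S):=M(S)$, with $q$ the number of columns of $G$.
\end{itemize}
For $G=C[N,T]$, (C2) is the reduction in the total kriging variance of the targets. Because $G$ is arbitrary, (C2) also covers other predictands, such as regional averages.

A \emph{criterion} is a function $\Phi(S):=\varphi(\Psi(S))$, where $\varphi:\mathbb{S}^q_+\to\R$ is concave and nondecreasing in the Loewner order. Examples are $F$ itself and the D-, A- and E-criteria $(\det M)^{1/q}$, $1/\Tr(M^{-1})$ (zero for singular $M$) and $\lambda_{\min}(M)$.

All three functions $\Psi$ are squared lengths of projections. Let $U,X\subseteq N$ be disjoint. For $\theta\in[0,1]$, define the positive-definite matrix
\[
K_\theta:=\begin{cases}(1-\theta)\,C_{U\cup T}[X,X]+\theta\,C_U[X,X]&\text{for (C1)},\\ C_U[X,X]&\text{for (C2) and (C3)}.\end{cases}
\]
Given $l\ge1$, let $\cV$ be the Hilbert space of square-integrable maps $V:[0,1]\to\R^{X\times l}$, with squared norm
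\begin{equation}\label{eq:K}
K(V):=\int_0^1\Tr\big(V(\theta)^\top K_\theta V(\theta)\big)\,d\theta.
\end{equation}
For $S\subseteq X$, let $\Pi_S$ be the orthogonal projection onto the maps whose rows outside $S$ vanish.

\begin{lemma}\label{lem:proj}
For a suitable $l$, there is a linear map $g:\R^q\to\cV$ such that
\[
x^\top\Psi(U\cup S)\,x=x^\top\Psi(U)\,x+K(\Pi_S\,gx)\qquad\text{for all }S\subseteq X,\ x\in\R^q.
\]
In particular, $\Psi$ is nondecreasing in the Loewner order.
\end{lemma}

\begin{proof}
For $H\in\R^{X\times l}$, let $V_H(\theta):=K_\theta^{-1}H$. The rows of $(\Pi_SV_H)(\theta)$ in $S$ are $K_\theta[S,S]^{-1}H[S,\cdot\,]$, so
\begin{equation}\label{eq:proj}
K(\Pi_SV_H)=\int_0^1\Tr\big(H[S,\cdot\,]^\top K_\theta[S,S]^{-1}H[S,\cdot\,]\big)\,d\theta.
\end{equation}
For (C1), factor $K_1-K_0=HH^\top$. The integrand in \eqref{eq:proj} is then the derivative of $\ldet K_\theta[S,S]$. By the Schur determinant formula, $F(U\cup S)-F(U)=\ldet K_1[S,S]-\ldet K_0[S,S]$. So we can take $gx:=xV_H$.

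For the other cases, let $H:=G[X,\cdot\,]-C[X,U]C[U,U]^{-1}G[U,\cdot\,]$. Block inversion gives
\[
M(U\cup S)=M(U)+H[S,\cdot\,]^\top C_U[S,S]^{-1}H[S,\cdot\,].
\]
Take $gx:=xV_H$ for (C2), and $gx:=V_{Hx}$ with $l=1$ for (C3).
\end{proof}

\section{Screening}\label{sec:screen}

For $U\subseteq N\cup T$ and $v,v'\in\R^N$, write $\langle v,v'\rangle_U:=v^\top C_U[N,N]v'$ and $\|v\|_U^2:=\langle v,v\rangle_U$. In this section, we give two ways of making conditional correlations small by observing a few stations.

\subsection{Conditional covariances and Sobolev functions}

The reproducing-kernel Hilbert space of $Z$ is the Sobolev space $H^\alpha(\R^d)$, with
\[
\langle u,u'\rangle_\kappa:=(2\pi)^{-d}\int(\kappa^2+|\xi|^2)^\alpha\,\hat u\,\overline{\hat u'}\,d\xi.
\]
Let $|u|_\alpha$ be the seminorm obtained by setting $\kappa=0$, and let $\|u\|_2$ be the $L^2$ norm. Then
\begin{equation}\label{eq:equiv}
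\|u\|_\kappa^2\ \lesssim\ |u|_\alpha^2+\kappa^{2\alpha}\|u\|_2^2\ \lesssim\ \|u\|_\kappa^2.
\end{equation}
We use the Bramble--Hilbert lemma, for integer or fractional order \citep{DS}, combined with the Sobolev embedding. It says that for every $u\in H^\alpha(\R^d)$ and every ball $\cB$ of radius $r$, there is a polynomial $\pi$ of degree less than $\alpha$ with
\begin{equation}\label{eq:BH}
\sup\nolimits_{\cB}|u-\pi|\ \lesssim\ r^\nu\,|u|_{\alpha,\cB}.
\end{equation}
Here $|u|_{\alpha,\cB}$ is the Sobolev--Slobodeckij seminorm of order $\alpha$ on $\cB$. For a family of balls with bounded overlap, $\sum_\cB|u|_{\alpha,\cB}^2\lesssim|u|_\alpha^2$.

Let $\cH$ be the Hilbert space of pairs $f=(u,e)\in H^\alpha(\R^d)\times\R^{N\cup T}$, with $\|f\|^2:=\|u\|_\kappa^2+|e|^2$. The functionals $\ell_i(f):=u(p_i)+\tau_ie_i$ have Gram matrix $C$. Hence their restrictions to
\[
\cH_U:=\{f\in\cH\,:\,\ell_i(f)=0\text{ for all }i\in U\}
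\]
have Gram matrix $C_U$. A smooth function $\psi$ that is constant outside a compact set acts on $\cH$ by $\psi f:=(\psi u,(\psi(p_i)e_i)_i)$. Because $\ell_i(\psi f)=\psi(p_i)\ell_i(f)$, this action maps every $\cH_U$ into itself. This invariance is why the targets need no assumptions.

\subsection{Screening by a net}

\begin{lemma}\label{lem:screen}
There is a constant $c_1$ with the following property. Let $0<\eta\le1/2$, let $x_0$ be the site of a station, and let $r\ge\eta^{-c_1}h$. Then there is a set $W\subseteq N$ with $|W|\le\eta^{-c_1}$ such that
\[
|\langle v,v'\rangle_U|\le\eta\,\|v\|_U\|v'\|_U
\]
whenever $W\subseteq U\subseteq N\cup T$, the vector $v$ is supported on stations in $\cB(x_0,r)$, and $v'$ is supported on stations outside $\cB(x_0,(1+\eta)r)$.
\end{lemma}

\begin{proof}
In case (R2b), we may assume that $r\le\diam(\Omega)$, as otherwise $v'=0$. Let $P$ be the set of sites of stations in $\cB(x_0,r)$, and let $c_0\ge1$ be the constant of Lemma~\ref{lem:hardy}. For an integer $J\ge0$, to be fixed at the end, put
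\[
w_j:=2^{j-J}\,\frac{\eta r}{4c_0}\quad(0\le j\le J),\qquad \rho:=w_0+\dist(\cdot,P).
\]
Assume for now that $w_0\ge h$. No constant below depends on $J$.

There is a set $W\subseteq N$ with $|W|\lesssim(r/w_0)^d$ such that
\begin{equation}\label{eq:hardy}
\int_{\{\rho\le4w_J\}}u^2\rho^{-2\alpha}\ \lesssim\ \|f\|^2\qquad\text{for all }f=(u,e)\in\cH_W.
\end{equation}
In case (R2b), this is Lemma~\ref{lem:hardy}. In case (R2a), we have $\rho\ge1/\kappa$, so $W:=\emptyset$ works by \eqref{eq:equiv}. Fix $U\supseteq W$.

\emph{A stable decomposition.} By mollifying indicator functions, choose smooth $\chi_j:\R^d\to[0,1]$, equal to $1$ where $\dist(\cdot,P)\le w_j$ and to $0$ where $\dist(\cdot,P)\ge2w_j$, with $|\nabla^i\chi_j|\lesssim w_j^{-i}$ for $i\le\alpha+1$. Let $\psi_0:=\chi_0$ and $\psi_j:=\chi_j-\chi_{j-1}$ for $j\ge1$. For $f=(u,e)\in\cH_U$, define
\[
a_j(f)^2:=\|\psi_jf\|^2+w_j^{-2\alpha}\|\psi_ju\|_2^2.
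\]
We claim that
\begin{equation}\label{eq:stable}
\textstyle\sum_{j=0}^Ja_j(f)^2\ \lesssim\ \|f\|^2\qquad\text{for all }f\in\cH_U.
\end{equation}
The $\psi_j$ are nonnegative and sum to at most $1$. This handles the coordinates $e$ and the $L^2$ term in \eqref{eq:equiv}. Let $\Sigma_j$ be the $w_j/4$-neighborhood of the support of $\psi_j$. On $\Sigma_j$ we have $\rho\le4w_j$, and also $\dist(\cdot,P)\ge w_j/4$ if $j\ge1$. So the $\Sigma_j$ have bounded overlap, and Lemma~\ref{lem:cutoff} gives
\[
\sum_{j=0}^J\Big(|\psi_ju|_\alpha^2+w_j^{-2\alpha}\|\psi_ju\|_2^2\Big)\ \lesssim\ |u|_\alpha^2+\int_{\{\rho\le4w_J\}}u^2\rho^{-2\alpha}.
\]
With \eqref{eq:hardy}, this proves \eqref{eq:stable}.

\emph{Decay.} Now let $f\in\cH_U$ represent the functional $\sum_iv_i\ell_i$ on $\cH_U$, so that $\|f\|=\|v\|_U$. Write $a_j:=a_j(f)$ and $f_j:=(1-\chi_j)f\in\cH_U$. As $\chi_j=1$ on $P$, we have $\langle f,f_j\rangle=0$. As $f=f_j+\sum_{i\le j}\psi_if$, it follows that
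\[
\textstyle\|f_j\|^2=-\sum_{i\le j}\langle\psi_if,f_j\rangle.
\]
For $i\le j-2$, the supports of $\psi_i$ and $1-\chi_j$ are at distance at least $w_j/2$. The coordinates $e$ then contribute nothing, and Lemma~\ref{lem:far} gives
\[
|\langle\psi_if,f_j\rangle|\ \lesssim\ w_j^{-\alpha}\|\psi_iu\|_2\,\|f_j\|\ \le\ 2^{-\alpha(j-i)}a_i\|f_j\|.
\]
For $i\in\{j-1,j\}$, the same final bound holds, up to a constant, by Cauchy--Schwarz. So $\|f_j\|\lesssim\sum_{i\le j}2^{-\alpha(j-i)}a_i$. On the other hand, $\psi_if_j=\psi_if$ for $i\ge j+2$, and \eqref{eq:stable} applies to $f_j$. Therefore
\begin{equation}\label{eq:hole}
\sum_{i=j+2}^Ja_i^2\ \lesssim\ \|f_j\|^2\ \lesssim\ \sum_{i=0}^j2^{-\alpha(j-i)}a_i^2.
\end{equation}
Let $1<\beta\le2^{\alpha/2}$. Multiplying \eqref{eq:hole} by $\beta^j$ and summing over $0\le j\le J$, we obtain
\[
\sum_{i=0}^J\frac{\beta^{i-1}-1}{\beta-1}\,a_i^2\ \le\ c\sum_{i=0}^J\beta^ia_i^2,
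\]
with a constant $c$ that does not depend on $\beta$. Fix $\beta$ so close to $1$ that $c(\beta-1)\le1/(2\beta)$. Then $\sum_i\beta^ia_i^2\le2\beta\sum_ia_i^2\lesssim\|f\|^2$. By \eqref{eq:hole}, $\|f_J\|\le c'\beta^{-J/2}\|f\|$ for a constant $c'$.

\emph{Choice of $J$.} Because $2w_J\le\eta r$, the function $\chi_J$ vanishes at the stations that support $v'$. Hence
\[
\textstyle|\langle v,v'\rangle_U|=\big|\sum_iv_i'\ell_i(f)\big|=\big|\sum_iv'_i\ell_i(f_J)\big|\le c'\beta^{-J/2}\,\|v\|_U\|v'\|_U.
\]
Let $J\ge0$ be least with $c'\beta^{-J/2}\le\eta$. Then $r/w_0$ is at most a constant power of $1/\eta$. For a large enough constant $c_1$, this gives $w_0\ge h$ and $|W|\le\eta^{-c_1}$.
\end{proof}

\subsection{Clusters of noisy stations}

Lemma~\ref{lem:screen} does not apply to small balls, which may contain many stations. By (R1), most of those stations are noisy, and we can make their noise dominate.

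\begin{lemma}\label{lem:cluster}
There is a constant $c_2$ with the following property. Let $0<\eta\le1/2$, and let $X\subseteq N$ lie in a ball of radius $2\eta^{-c_1}h$. Then there is a set $W\subseteq X$ with $|W|\le\eta^{-c_2}$ such that
\[
\textstyle\|v\|_U^2\ge(1-\eta)\sum_iv_i^2\,C_U[i,i]
\]
whenever $W\subseteq U\subseteq N\cup T$ and $v$ is supported on $X\setminus U$.
\end{lemma}

\begin{proof}
Put into $W$ the stations of $X$ with $\tau_i<h^\nu/\Lambda$. By (R1), there are $\lesssim\eta^{-c_1d}$ of them. For $\mu\in(0,1)$, split the rest into $\lesssim(\eta^{-c_1}/\mu)^d$ groups, each lying in a ball of radius $\mu h$.

Let $n_0$ be the dimension of the space of polynomials of degree less than $\alpha$. To station $i$, associate the functional $\phi_i(\pi):=\pi(p_i)/\tau_i$ on this space. In each group, repeat the following step $R$ times, or until the group is empty. Among the remaining $\phi_i$, choose a maximum-volume basis of their span, and move its stations to $W$.

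By Cramer's rule, a functional that is never moved is a combination of each of the $R$ disjoint bases, with coefficients in $[-1,1]$. Averaging these representations, for $i\in X\setminus W$ we get
\[
\textstyle\phi_i=\sum_jb_j\phi_j,\qquad\sum_j|b_j|\le n_0,\qquad\sum_jb_j^2\le n_0/R,
\]
where $j$ ranges over the moved stations of the group of $i$.

Let $f=(u,e)\in\cH_W$ with $\|f\|\le1$. Then $u(p_j)/\tau_j=-e_j$ for $j\in W$. Applying \eqref{eq:BH} on the ball of the group, where all noise levels are at least $h^\nu/\Lambda$, we find that
\[
\textstyle|u(p_i)|/\tau_i\ \le\ \big|\sum_jb_je_j\big|+c\mu^\nu\ \le\ \sqrt{n_0/R}+c\mu^\nu
\]
for a constant $c$. Choose $R$ and $1/\mu$, bounded by constant powers of $1/\eta$, so that the right side is at most $\sqrt\eta$. Then $|W|\le\eta^{-c_2}$ for a constant $c_2$, and $\Var(Z(p_i)\mid Y_W)\le\eta\tau_i^2$.

Consequently, $C_U[i,i]\le(1+\eta)\tau_i^2$ for $i\in X\setminus U$. The noise terms of these stations are independent of $Z$ and $Y_U$, so $\|v\|_U^2\ge\sum_iv_i^2\tau_i^2$. The two inequalities give the claim.
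\end{proof}

\section{Separators in the Loewner order}\label{sec:sep}

For a vector or matrix $v$ and a set of stations $Q$, let $v_Q$ be obtained by setting the rows outside $Q$ to zero.

\begin{theorem}\label{thm:sep}
There is a constant $c_3\ge1$ with the following property. Let $0<\delta\le1/2$, $X_0\subseteq N$, and $m\ge\max\{|X_0|,\delta^{-c_3}\}$. Then there are a set $W\subseteq N$ with $|W|\le\delta m$ and a partition of $X:=X_0\setminus W$ into blocks $Q$ of size at most $\delta m$ such that
\[
\textstyle\|v\|_U^2\ \ge\ (1-\delta)\sum_Q\|v_Q\|_U^2
\]
for every $v$ supported on $X$ and every $U$ with $W\subseteq U\subseteq(N\cup T)\setminus X$.
\end{theorem}

\begin{proof}
Let $b:=9^{-d}\delta m$ and $\eta:=9^{-d}\delta^2/4$. Start with $W:=\emptyset$, and declare all stations of $X_0$ active. While more than $\delta m$ stations are active, perform the following round.

Let $r'$ be the least radius of a ball that is centered at an active station and contains more than $b$ active stations. Let $x_0$ be its center, and put $r'':=\max\{r',\eta^{-c_1}h\}$. There are at least $1/(2\eta)$ radii of the form $r=(1+\eta)^ir''$ in $[r'',2r'']$, and the corresponding shells $\cB(x_0,(1+\eta)r)\setminus\cB(x_0,r)$ are disjoint. Choose such an $r$ whose shell contains at most $2\eta m$ active stations. Add these stations to $W$, together with the set that Lemma~\ref{lem:screen} gives for $\eta$, $x_0$ and $r$. The active stations in $\cB(x_0,r)$ form the \emph{group} of this round.
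\begin{itemize}
\item If $r'>\eta^{-c_1}h$, make the group one block. It lies in $\cB(x_0,2r')$, so by a volume argument it is covered by $9^d$ balls of radius $r'/2$ centered at its own stations. By the minimality of $r'$, its size is at most $9^db=\delta m$.
\item Otherwise, apply Lemma~\ref{lem:cluster} to the group, add the resulting set to $W$, and make each station of the group a block.
\end{itemize}
Then deactivate the group and the shell.

When the process stops, the active stations form a last group and block. Finally, delete the stations of $W$ from all groups and blocks.

Each round deactivates more than $b$ stations, so there are $R\le9^d/\delta$ rounds. For a large enough constant $c_3$,
\[
|W|\le R\,(2\eta m+\eta^{-c_1}+\eta^{-c_2})\le\delta m.
\]
Write $v=v_1+\dots+v_{R+1}$ according to the groups, and let $v_{>j}:=\sum_{i>j}v_i$. The set added in round $j$ is contained in $U$, so Lemma~\ref{lem:screen} gives
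\[
\|v_j+v_{>j}\|_U^2\ge(1-\eta)\big(\|v_j\|_U^2+\|v_{>j}\|_U^2\big).
\]
Hence $\|v\|_U^2\ge(1-\eta)^R\sum_j\|v_j\|_U^2$. For the groups that were split into single stations, Lemma~\ref{lem:cluster} costs one more factor $1-\eta$. The result follows, because $(R+1)\eta\le\delta$.
\end{proof}

\section{The exchange theorem}\label{sec:exchange}

\begin{theorem}\label{thm:exchange}
There are constants $\gamma\in(0,1)$ and $c_4$ with the following property. Let $\Psi$ be as in {\rm(C1)}, {\rm(C2)} or {\rm(C3)}, let $A,O\subseteq N$, and let $m\ge\max\{|A\sd O|,(2q)^{c_4}\}$. Then there is a network $S$ with
\[
\Psi(S)\succeq\frac{\Psi(A)+\Psi(O)}2,\qquad|S|\le\frac{|A|+|O|}2+m^{1-\gamma},\qquad|S\sd A|\le\frac{|O\sd A|}2+m^{1-\gamma}.
\]
In particular, $\Phi(S)\ge\frac12(\Phi(A)+\Phi(O))$ for every criterion $\Phi=\varphi\circ\Psi$.
\end{theorem}

\begin{proof}
Let $\gamma:=1/(20c_3)$, $\eta:=m^{-2\gamma}$ and $\delta:=\eta^{10}$, so that $m=\delta^{-c_3}$. Take $c_4$ large enough that $\eta\le1/(10q)$ and $13\eta\le m^{-\gamma}$.

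Apply Theorem~\ref{thm:sep} to $X_0:=A\sd O$, obtaining $W$, $X$ and the blocks. Let $U:=(A\cap O)\cup W$, which is disjoint from $X$, and take $\cV$ and $g$ from Lemma~\ref{lem:proj}. Split the quadratic form \eqref{eq:K} as $K=D+E$, where
\[
\textstyle D(V):=(1-\delta)\sum_QK(V_Q).
\]
Theorem~\ref{thm:sep} applies to both $U$ and $U\cup T$, and its conclusion is linear in the covariance matrix. So it holds for every $K_\theta$. Therefore
\begin{equation}\label{eq:DE}
E(V)\ge0\qquad\text{and}\qquad E(V_Q)=\delta K(V_Q)\le2\delta D(V_Q)
\end{equation}
for every $V\in\cV$ and every block $Q$. For a linear map $y:\R^q\to\cV$, let $K\{y\}$ be the symmetric matrix of the form $x\mapsto K(yx)$. Define $D\{y\}$ and $E\{y\}$ likewise, and let $y_Qx:=(yx)_Q$.

\emph{Mixed networks.} Let $a:=g-\Pi_{A\cap X}\,g$ and $b:=g-\Pi_{O\cap X}\,g$. By Lemma~\ref{lem:proj} and Pythagoras' theorem,
\[
K\{a\}=\Psi(U\cup X)-\Psi(A\cup W),\qquad K\{b\}=\Psi(U\cup X)-\Psi(O\cup W).
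\]
We will give each block one of the labels $\mathsf A$, $\mathsf O$ and $\mathsf{both}$. The network $S$ consists of $U$ and, from each block $Q$, the set $A\cap Q$, $O\cap Q$ or $Q$, respectively. Correspondingly, let $y_Q$ be $a_Q$, $b_Q$ or $0$, and let $y:=\sum_Qy_Q$.

For every $x$, the rows of $(g-y)x$ outside $S$ vanish. As a projection is a nearest point, Lemma~\ref{lem:proj} gives $\Psi(U\cup X)-\Psi(S)\preceq K\{y\}$. Because $\Psi$ is nondecreasing, the first assertion of the theorem follows from
\begin{equation}\label{eq:goal}
K\{y\}\preceq\tfrac12\big(K\{a\}+K\{b\}\big).
\end{equation}
The maps $a$ and $b$, and hence $y$, vanish on the kernel of $K\{a\}+K\{b\}$. Restricting to a complement of this kernel and changing basis, we may assume that $K\{a\}+K\{b\}=I$, an identity matrix of order at most $q$.

\emph{Random labels.} Let $\mu_Q:=\Tr(D\{a_Q\}+D\{b_Q\})$. Then $\sum_Q\mu_Q=\Tr(D\{a\}+D\{b\})\le q$. Call $Q$ \emph{heavy} if $\mu_Q>\eta^4$, and \emph{light} otherwise. There are at most $q\eta^{-4}\le\eta^{-5}$ heavy blocks, and we label them $\mathsf{both}$. We label the light blocks independently. Each of $\mathsf A$ and $\mathsf O$ has probability $\omega:=\frac12-4\eta$, and $\mathsf{both}$ has the remaining probability.

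\emph{The form $D$.} The matrix $D\{y\}=\sum_{Q\text{ light}}D\{y_Q\}$ is a sum of independent terms, of Frobenius norm at most $\mu_Q$. Its mean is at most $\omega(D\{a\}+D\{b\})$ in the Loewner order. Its expected squared Frobenius distance from its mean is at most $\sum_{Q\text{ light}}\mu_Q^2\le q\eta^4\le\eta^3$. By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:D}
D\{y\}\preceq\omega\big(D\{a\}+D\{b\}\big)+\eta I.
\end{equation}

\emph{The form $E$.} Let
\[
y':=y-\omega(a+b)=\sum_{Q\text{ light}}(y_Q-\Ex y_Q)-\omega\sum_{Q\text{ heavy}}(a_Q+b_Q).
\]
The terms of the first sum are independent and centered, so their cross terms have zero expectation. The second sum is deterministic and consists of at most $2\eta^{-5}$ maps $a_Q$ and $b_Q$. By \eqref{eq:DE} and Cauchy--Schwarz,
\[
\Ex\Tr E\{y'\}\ \le\ \omega\sum_{Q\text{ light}}2\delta\mu_Q+2\eta^{-5}\omega^2\sum_{Q\text{ heavy}}2\delta\mu_Q\ \le\ \delta\eta^{-5}q\ \le\ \eta^4.
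\]
So with probability at least $1-\eta^2$, we have $E(y'x)\le\eta^2$ for all unit vectors $x$. For such $x$, because $2\omega\le1$,
\[
E\big(\omega(a+b)x\big)\le\omega\big(E(ax)+E(bx)\big)\le1.
\]
On this event, the triangle inequality for the seminorm $\sqrt E$ yields
\begin{equation}\label{eq:E}
E\{y\}\preceq\omega\big(E\{a\}+E\{b\}\big)+3\eta I.
\end{equation}
Adding \eqref{eq:D} and \eqref{eq:E} gives $K\{y\}\preceq(\omega+4\eta)I=\frac12I$, which is \eqref{eq:goal}.

\emph{The size of $S$.} Let $n_A$ count the stations of $A\setminus O$ in blocks labeled $\mathsf O$, and let $n_O$ count those of $O\setminus A$ in blocks labeled $\mathsf A$. The network $S$ is $A\cup O\cup W$ with these $n_A+n_O$ stations removed.

At most $\delta m+\eta^{-5}\delta m\le\eta m$ stations of $A\sd O$ lie outside the light blocks. So $\Ex n_A$ is within $5\eta m$ of $\frac12|A\setminus O|$. Also, $\Var n_A\le\sum_Q|Q|^2\le\delta m^2$. The same holds for $n_O$ with $O\setminus A$. By Chebyshev's inequality, with probability at least $1-2\eta^8$,
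\[
\big|n_A-\tfrac12|A\setminus O|\big|\le6\eta m,\qquad\big|n_O-\tfrac12|O\setminus A|\big|\le6\eta m.
\]
In that case,
\begin{align*}
|S|&\le|A\cup O|+|W|-n_A-n_O\le\tfrac12(|A|+|O|)+13\eta m,\\
|S\sd A|&\le n_A+|O\setminus A|-n_O+|W|\le\tfrac12|O\sd A|+13\eta m.
\end{align*}
The failure probabilities sum to $\eta+\eta^2+2\eta^8<1$, so some labeling has all the required properties.
\end{proof}

\begin{remark}
The proofs use only two facts about the inner product $\langle\cdot,\cdot\rangle_\kappa$, namely \eqref{eq:equiv} and Lemma~\ref{lem:far}. Theorem~\ref{thm:exchange} and its consequences therefore hold for every field with these two properties, with constants that depend also on those in the two estimates. For integer $\alpha$, this includes nonstationary fields whose squared norm satisfies \eqref{eq:equiv} and is the integral of a quadratic form in the derivatives of $u$, with measurable coefficients. For such fields, Lemma~\ref{lem:far} is trivial.
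\end{remark}

\section{Local search and upper bounds}\label{sec:local}

Fix a criterion $\Phi$, and let $z(s):=\max\{\Phi(S):|S|\le s\}$. For $\Phi=F$, this is the optimal value of \ref{MERSP}. A \emph{$k$-interchange} replaces at most $k$ stations of a network by equally many others. For a network $A$, the best gain from a $k$-interchange is
\[
\Gamma_k(A):=\max\{\Phi(S)-\Phi(A)\,:\,|S|=|A|,\ |S\setminus A|\le k\}\ \ge\ 0.
\]
It can be computed with $n^{O(k)}$ evaluations of $\Phi$. We call $A$ \emph{$k$-locally optimal} if $\Gamma_k(A)=0$.

\subsection{From local to global optimality}

The next bound plays the role that the equivalence theorem of \citet{KW} plays for independent errors.

\begin{theorem}\label{thm:bound}
There is a constant $c_5$ such that, for $0<\epsilon<1$, $k\ge(2q/\epsilon)^{c_5}$, and every network $A$ of $s\ge1$ stations,
\[
z\big((1-\epsilon)s\big)\ \le\ \Phi(A)+s\,\Gamma_k(A).
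\]
In particular, a $k$-locally optimal network of $s$ stations is at least as good as every network of at most $(1-\epsilon)s$ stations.
\end{theorem}

\begin{proof}
Take $c_5$ large enough that $k\ge\max\{6,(2q)^{c_4}\}$ and $6k^{-\gamma}/(1-2^{-\gamma})\le\epsilon$. Put $s_j:=2^{-j}s$, and let $J\ge0$ be least with $3s_J\le k$. Then $2^J\le s$. For $j\le J$, the numbers
\[
\textstyle\epsilon_j:=6\sum_{i<j}(3s_i)^{-\gamma}
\]
are at most $\epsilon$, because they are geometric sums in which every $3s_i$ exceeds $k$.

Let $|O|\le(1-\epsilon)s$. We construct networks $O_0:=O,O_1,\dots,O_J$ with
\[
\Phi(O_j)-\Phi(A)\ge2^{-j}\big(\Phi(O)-\Phi(A)\big),\quad|O_j\sd A|\le(2+\epsilon_j)s_j,\quad|O_j|\le s-(\epsilon-\epsilon_j)s_j.
\]
These inequalities hold for $j=0$. Given $O_j$ with $j<J$, apply Theorem~\ref{thm:exchange} to $A$ and $O_j$ with $m:=3s_j$, and call the result $O_{j+1}$. As $m^{1-\gamma}=(\epsilon_{j+1}-\epsilon_j)s_{j+1}$, the three inequalities hold for $j+1$.

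Thus $|O_J|\le s$ and $|O_J\sd A|\le k$. Add stations of $A$ to $O_J$ until it has $s$ of them. This does not decrease $\Phi$, and the result differs from $A$ by a $k$-interchange. Hence $\Phi(O)-\Phi(A)\le2^J\Gamma_k(A)\le s\,\Gamma_k(A)$.
\end{proof}

\begin{remark}
The last assertion of Theorem~\ref{thm:bound} is unaffected by monotone transformations of the criterion. So it applies equally to minimizing $\det C_S[T,T]$ or $\Tr C_S[T,T]$, however small these become. It also addresses the problem of reaching a prescribed accuracy with the fewest stations. If $s^*$ stations suffice, then every $k$-locally optimal network of at least $s^*/(1-\epsilon)$ stations reaches that accuracy.
\end{remark}

\begin{corollary}\label{cor:ptas}
Suppose that $\Phi(\emptyset)\ge0$. There is a constant $c_6$ such that the following holds for $0<\epsilon<1$ and $k\ge(2q/\epsilon)^{c_6}$. Start from any network of $s\ge1$ stations, and apply a best $k$-interchange $R$ times. The resulting network $A$ satisfies
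\[
\Phi(A)\ \ge\ \big(1-e^{-R/s}\big)\max\Big\{z\big((1-\epsilon)s\big),\ (1-\epsilon)\,z(s)\Big\}.
\]
\end{corollary}

\begin{proof}
If $s\le k$, then one step reaches an optimal network. So let $s>k$. Take $c_6$ large enough that Theorem~\ref{thm:bound} applies with $\epsilon/4$, and that $s>k$ implies $2(2s)^{1-\gamma}\le\epsilon s/4$.

Let $z':=z((1-\epsilon/4)s)$. By Theorem~\ref{thm:bound}, each step replaces the gap $z'-\Phi(A)$ by at most $1-1/s$ times its value. The initial gap is at most $z'$, so in the end $\Phi(A)\ge(1-e^{-R/s})z'$. Clearly $z'\ge z((1-\epsilon)s)$.

It remains to show that $z'\ge(1-\epsilon)z(s)$. Let $O$ attain $z(s)$, and choose $J$ with $\epsilon/2<2^{-J}\le\epsilon$. Put $S_0:=\emptyset$, and obtain $S_{j+1}$ by applying Theorem~\ref{thm:exchange} to $S_j$ and $O$ with $m:=2s$. By induction, for $j\le J$,
\[
\Phi(S_j)\ge(1-2^{-j})z(s),\qquad|S_j|\le(1-2^{-j})s+2(2s)^{1-\gamma}\le(1-\epsilon/4)s.
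\]
The size bound also shows that $|S_j\sd O|\le m$ at each step. Taking $j=J$ completes the proof.
\end{proof}

For \ref{MERSP}, we have $q=1$, so $k$ does not depend on $t$. With $R:=\lceil s\log(1/\epsilon)\rceil$, we obtain
\[
F(A)\ \le\ z(s)\ \le\ (1-\epsilon)^{-2}F(A)
\]
after $n^{\mathrm{poly}(1/\epsilon)}$ determinant evaluations. This answers the question of \S\ref{sec:intro}. The same running time holds for (C2), and for the criteria built from (C3) when $q$ is fixed.

\subsection{Limits of the results}

Theorem~\ref{thm:bound} does not follow from good conditioning, nor from the existence of cuts across which the covariance matrix has low rank.

\begin{example}\label{ex:rankone}
Let $s$ be a multiple of $12$, let $N=N_1\cup N_2$ with $|N_1|=|N_2|=s$, and let $t=1$. With $\mathbf e$ the all-ones vector in $\R^s$, put
\[
B:=\begin{pmatrix}I_s&0\\0&I_s-\frac1{2s}\mathbf e\mathbf e^\top\end{pmatrix},\qquad C[N,T]:=\begin{pmatrix}\sqrt{1.1}\,\mathbf e\\\mathbf e\end{pmatrix},\qquad C[T,T]:=4s.
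\]
Then $C\succ0$, and $B$ is a rank-one perturbation of the identity with condition number $2$. For a network with $i$ stations in $N_1$ and $j$ in $N_2$, the objective $F$ is an increasing function of the explained variance $1.1\,i+j/(1-j/(2s))$. So $N_1$, which explains $1.1s$, is $(s/6)$-locally optimal. Yet $3s/4$ stations of $N_2$ explain $1.2s$.\hfill$\clubsuit$
\end{example}

The running time also cannot be made polynomial in $1/\epsilon$.

\begin{proposition}
Let $d=2$, $\nu=1/2$ and $\kappa=1$. Unless $\mathrm P=\mathrm{NP}$, {\rm\ref{MERSP}} has no fully polynomial-time approximation scheme on $3$-regular instances given by integer sites.
\end{proposition}

\begin{proof}
The maximum independent set problem is NP-hard for graphs whose vertices are points of $\mathbb Z^2$, with two points adjacent when their distance is at most $\sqrt2$ \citep{Ebadi}. Given such a graph on $n$ vertices, scale it by $L:=\lceil\log(4n^2)\rceil$. The field has covariance $\sigma^2e^{-|x-y|}$, where $\sigma^2=1/(2\pi)$. At each vertex, place a noise-free target and a station with $\tau_i:=\sigma$. The instance is $3$-regular with $h=1$, and $B_T=\sigma^2I_n$.

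For $|S|=s$, we have $F(S)=s\log2+\ldet(I_s+H)$, where $H$ has zero diagonal and off-diagonal entries $\frac12e^{-|p_i-p_j|}$. The eigenvalues of $H$ lie in $[-\frac12,\frac12]$, where $x-x^2\le\log(1+x)\le x-x^2/4$. So
\[
\tfrac14\Tr(H^2)\le s\log2-F(S)\le\Tr(H^2).
\]
If $S$ is independent, the right side is at most $\frac14n^2e^{-4L}\le\frac1{16}e^{-3L}$. Otherwise, the left side is at least $\frac18e^{-2\sqrt2L}\ge\frac18e^{-3L}$. As $F(S)\le n$, a $(1-\epsilon)$-optimal network with $\epsilon<e^{-3L}/(16n)$ is independent whenever an independent set of size $s$ exists. Here $1/\epsilon$ can be taken polynomial in $n$.
\end{proof}

\section{Outlook}\label{sec:out}

Our results are theoretical. The value of $k$ that the proofs give is far too large for computation, and the best exponent $\gamma$ is not known. We have not covered noise-free stations at arbitrary, irregular sites. There, the net needed in Lemma~\ref{lem:screen} may be missing, and we do not know whether Theorem~\ref{thm:exchange} holds without (R1) and (R2). Analytic covariances, such as the squared exponential, are also open, because their function spaces admit no cutoffs. Finally, Theorem~\ref{thm:sep} suggests a strategy for branch-and-bound: branch first on a separator, and then use a block-diagonal version of the hNLP bound. It would be worthwhile to test this on the benchmark instances.

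\begin{thebibliography}{99}
\small
\bibitem[Anstreicher et al.(2001)]{AFLW} Anstreicher, K.M., Fampa, M., Lee, J., Williams, J., 2001. Maximum-entropy remote sampling. Discrete Applied Mathematics 108, 211--226.
\bibitem[Bueso et al.(1998)]{Bueso} Bueso, M.C., Angulo, J.M., Alonso, F.J., 1998. A state-space model approach to optimum spatial sampling design based on entropy. Environmental and Ecological Statistics 5, 29--44.
\bibitem[Chan and Har-Peled(2012)]{CH} Chan, T.M., Har-Peled, S., 2012. Approximation algorithms for maximum independent set of pseudo-disks. Discrete \& Computational Geometry 48, 373--392.
\bibitem[Chaplick et al.(2016)]{Chaplick} Chaplick, S., De, M., Ravsky, A., Spoerhase, J., 2016. Approximation schemes for geometric coverage problems. arXiv:1607.06665.
\bibitem[Das and Kempe(2008)]{DK08} Das, A., Kempe, D., 2008. Algorithms for subset selection in linear regression. Proceedings of STOC 2008.
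\bibitem[Das and Kempe(2011)]{DK11} Das, A., Kempe, D., 2011. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. Proceedings of ICML 2011.
\bibitem[Dupont and Scott(1980)]{DS} Dupont, T., Scott, R., 1980. Polynomial approximation of functions in Sobolev spaces. Mathematics of Computation 34, 441--463.
\bibitem[Dutta et al.(2022)]{Dutta} Dutta, S., Wilde, N., Tokekar, P., Smith, S.L., 2022. Approximation algorithms for robot tours in random fields with guaranteed estimation accuracy. arXiv:2210.08107.
\bibitem[Ebadi et al.(2022)]{Ebadi} Ebadi, S., et al., 2022. Quantum optimization of maximum independent set using Rydberg atom arrays (with supplementary materials). arXiv:2202.09372.
\bibitem[Fampa and Lee(2022)]{FL} Fampa, M., Lee, J., 2022. Maximum-Entropy Sampling: Algorithms and Application. Springer.
\bibitem[Har-Peled(2011)]{HP} Har-Peled, S., 2011. A simple proof of the existence of a planar separator. arXiv:1105.0103.
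\bibitem[Kiefer and Wolfowitz(1960)]{KW} Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 363--366.
\bibitem[Krause et al.(2008)]{KSG} Krause, A., Singh, A., Guestrin, C., 2008. Near-optimal sensor placements in Gaussian processes: theory, efficient algorithms and empirical studies. Journal of Machine Learning Research 9, 235--284.
\bibitem[Liu et al.(2015)]{Liu} Liu, S., Chepuri, S.P., Fardad, M., Masazade, E., Leus, G., Varshney, P.K., 2015. Sensor selection for estimation with correlated measurement noise. arXiv:1508.03690.
\bibitem[Mahalanabis and \v{S}tefankovi\v{c}(2012)]{MS} Mahalanabis, S., \v{S}tefankovi\v{c}, D., 2012. Subset selection for Gaussian Markov random fields. arXiv:1209.5991.
\bibitem[M{\aa}lqvist and Peterseim(2014)]{MP} M{\aa}lqvist, A., Peterseim, D., 2014. Localization of elliptic multiscale problems. Mathematics of Computation 83, 2583--2603.
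\bibitem[Mustafa and Ray(2010)]{MR} Mustafa, N.H., Ray, S., 2010. Improved results on geometric hitting set problems. Discrete \& Computational Geometry 44, 883--895.
\bibitem[Narcowich et al.(2005)]{NWW} Narcowich, F.J., Ward, J.D., Wendland, H., 2005. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. Mathematics of Computation 74, 743--763.
\bibitem[Nemhauser et al.(1978)]{NWF} Nemhauser, G.L., Wolsey, L.A., Fisher, M.L., 1978. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 14, 265--294.
\bibitem[P\'azman et al.(2021)]{PHM} P\'azman, A., Hainy, M., M\"uller, W.G., 2021. A convex approach to optimum design of experiments with correlated observations. arXiv:2103.02989.
\bibitem[Ponte et al.(2026)]{PFL} Ponte, G., Fampa, M., Lee, J., 2026. The hyper-scaled NLP bound for maximum-entropy remote sampling. arXiv:2601.20970.
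\bibitem[Sacks and Ylvisaker(1966)]{SY} Sacks, J., Ylvisaker, D., 1966. Designs for regression problems with correlated errors. Annals of Mathematical Statistics 37, 66--89.
\bibitem[Sch\"afer et al.(2021)]{SSO} Sch\"afer, F., Sullivan, T.J., Owhadi, H., 2021. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. Multiscale Modeling \& Simulation 19, 688--730.
\bibitem[Stein(1999)]{Stein99} Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging. Springer.
\bibitem[Stein(2011)]{Stein11} Stein, M.L., 2011. When does the screening effect hold? Annals of Statistics 39, 2795--2819.
\bibitem[Suryan and Tokekar(2019)]{ST} Suryan, V., Tokekar, P., 2019. Learning a spatial field in minimum time with a team of robots. arXiv:1909.01895.
\end{thebibliography}

\section*{Appendix}

The following estimates are of standard types. We prove them because we need constants that do not depend on $\kappa$ or on the scale.

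\begin{lemma}\label{lem:far}
If the supports of $u,u'\in H^\alpha(\R^d)$ are at distance at least $w>0$, then
\[
|\langle u,u'\rangle_\kappa|\lesssim w^{-\alpha}\,\|u\|_2\,\|u'\|_\kappa.
\]
\end{lemma}

\begin{proof}
After truncating and mollifying, we may assume that $u$ and $u'$ are smooth, with compact supports at distance at least $w/2$. Then
\[
\langle u,u'\rangle_\kappa=\int_{|y|\ge w/2}\mathcal K(y)\int u(x)\,u'(x+y)\,dx\,dy,
\]
where
\[
\mathcal K(y):=\frac1{\Gamma(-\alpha)}\int_0^\infty\theta^{-\alpha-1}e^{-\kappa^2\theta}(4\pi\theta)^{-d/2}e^{-|y|^2/(4\theta)}\,d\theta.
\]
Indeed, for $\alpha<0$ this is the heat-kernel formula for Bessel potentials, and both sides are entire functions of $\alpha$. Dropping the factor $e^{-\kappa^2\theta}$ shows that $|\mathcal K(y)|\lesssim|y|^{-d-2\alpha}$.

All derivatives of $u'$ vanish on the support of $u$. So we may subtract from $u'(x+y)$ its Taylor polynomial at $x$ of degree less than $\alpha$. For real $\theta$, we have $|e^{\mathrm i\theta}-\sum_{0\le j<\alpha}(\mathrm i\theta)^j/j!|\lesssim|\theta|^\alpha$. By Plancherel's theorem, the Taylor remainder therefore has $L^2(dx)$ norm $\lesssim|y|^\alpha|u'|_\alpha$. Hence
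\[
|\langle u,u'\rangle_\kappa|\lesssim\|u\|_2\,|u'|_\alpha\int_{|y|\ge w/2}|y|^{-d-\alpha}\,dy\lesssim w^{-\alpha}\|u\|_2\,\|u'\|_\kappa.\qedhere
\]
\end{proof}

For the next two lemmas, let $L:=\lfloor\alpha\rfloor+1$ and $\Delta_yu(x):=u(x+y)-u(x)$, and define
\[
\cE_u(x):=\int|\Delta_y^Lu(x)|^2\,|y|^{-d-2\alpha}\,dy.
\]
By Plancherel's theorem, $\int\cE_u$ is a constant times $|u|_\alpha^2$. The same is true with $2L$ in place of $L$.

\begin{lemma}\label{lem:cutoff}
Let $\psi$ be smooth and compactly supported, with $|\nabla^i\psi|\lesssim w^{-i}$ for $0\le i\le L$. Let $\Sigma$ be the $w/4$-neighborhood of its support. Then, for $u\in H^\alpha(\R^d)$,
\[
|\psi u|_\alpha^2\lesssim\int_\Sigma\big(\cE_u+w^{-2\alpha}u^2\big).
\]
\end{lemma}

\begin{proof}
We bound $\iint|\Delta_y^{2L}(\psi u)(x)|^2|y|^{-d-2\alpha}\,dx\,dy$. The range $|y|>w/(8L)$ contributes $\lesssim w^{-2\alpha}\|\psi u\|_2^2$.

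For $|y|\le w/(8L)$, the difference vanishes unless all of $x,x+y,\dots,x+2Ly$ lie in $\Sigma$. In the Leibniz formula
\[
\Delta_y^{2L}(\psi u)(x)=\sum_{i=0}^{2L}\binom{2L}i\Delta_y^i\psi(x)\,\Delta_y^{2L-i}u(x+iy),
\]
each term has at least $L$ differences on one of its factors. So
\[
|\Delta_y^{2L}(\psi u)(x)|\lesssim\sum_{i=0}^{2L}\mathbf 1_\Sigma(x+iy)\Big(|\Delta_y^Lu(x+iy)|+(|y|/w)^L|u(x+iy)|\Big).
\]
Square this, and integrate first in $x$ and then in $y$, using $L>\alpha$.
\end{proof}

\begin{lemma}\label{lem:hardy}
There is a constant $c_0\ge1$ with the following property. Assume {\rm(R2b)}, and let $x_0\in\Omega$ and $h\le w\le r\le\diam(\Omega)$. Let $P\subseteq\Omega\cap\cB(x_0,r)$ be finite and nonempty, and put $\rho:=w+\dist(\cdot,P)$. Then there is a set $W\subseteq N$ with $|W|\lesssim(r/w)^d$ such that
\[
\int_{\{\rho\le r/c_0\}}u^2\rho^{-2\alpha}\lesssim\|f\|^2\qquad\text{for all }f=(u,e)\in\cH_W.
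\]
\end{lemma}

\begin{proof}
Take a maximal $w$-separated subset of $\Omega_0:=\Omega\cap\cB(x_0,2r)$. For each of its points, put into $W$ a station within distance $h$ that has $\tau_i\le h^\nu$. Then $|W|\lesssim(r/w)^d$, and every point of $\Omega_0$ is within $2w$ of a station of $W$. For $f\in\cH_W$ and $i\in W$, we have $|u(p_i)|\le w^\nu|e_i|$.

For a constant $b\ge2$, let $\Omega':=\{z:\cB(z,bw)\subseteq\Omega_0\}$. Consider a ball $\cB=\cB(z,bw)$ with $z\in\Omega'$. Each of its points is within $4w$ of a station of $W$ that lies in $\cB$. A polynomial $\pi$ of degree less than $\alpha$ satisfies $|\nabla\pi|\le c\sup_\cB|\pi|/(bw)$ on $\cB$, where $c$ depends only on $d$ and $\alpha$. Fix $b\ge8c$. Then $\sup_\cB|\pi|$ is at most twice the maximum of $|\pi|$ over the stations of $W$ in $\cB$. With \eqref{eq:BH}, this gives
\[
\int_\cB u^2\ \lesssim\ w^{2\alpha}\Big(|u|_{\alpha,\cB}^2+\sum_{i\in W:\,p_i\in\cB}e_i^2\Big).
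\]
Covering $\Omega'$ by such balls with bounded overlap, we obtain
\begin{equation}\label{eq:sampling}
w^{-2\alpha}\int_{\Omega'}u^2\lesssim\|f\|^2.
\end{equation}

Let $b':=\Lambda(b+2)$ and $c_0:=2\Lambda Lb'$. Fix $x$ with $\rho:=\rho(x)\le r/c_0$. Let $x'\in P$ be nearest to $x$, and let $\zeta$ be the unit vector that \eqref{eq:cone} gives at $x'$. Let $y\in\cB(b'\rho\zeta,\rho)$ and $1\le i\le L$, and put $\lambda:=ib'\rho\le r/(2\Lambda)$. The point $x+iy$ is within $2i\rho$ of $x'+\lambda\zeta$. The ball $\cB(x'+\lambda\zeta,\lambda/\Lambda)$ lies in $\Omega_0$, and its radius is at least $2i\rho+bw$. So $x+iy\in\Omega'$.

Now $|u(x)|\lesssim|\Delta_y^Lu(x)|+\sum_{i=1}^L|u(x+iy)|$. Squaring and averaging over $y$ yields
\[
u(x)^2\rho(x)^{-2\alpha}\ \lesssim\ \cE_u(x)+\int_{\Omega'}\frac{u(z)^2}{(w+|x-z|)^{d+2\alpha}}\,dz,
\]
because $|y|\lesssim\rho(x)$, and $w+|x-z|\lesssim\rho(x)$ for the points $z=x+iy$ that occur. Integrate over $x$, and apply \eqref{eq:sampling}.
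\end{proof}

\end{document}
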